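\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Kr}{\textnormal{\textsc{Kr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Byzantine-Tolerant Machine Learning by Quorum Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed stochastic gradient descent (SGD) needs a way to combine gradient
estimates when $f$ of its $n$ workers may lie. Blanchard, El Mhamdi, Guerraoui
and Stainer designed the Krum function for this purpose. Their main result is
that, for $2f+2<n$ and accurate enough estimates, Krum is $(\alpha,f)$-Byzantine
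resilient and drives the gradient to zero almost surely. We give a simpler proof
of this result, with its original rule, hypotheses and constants.

We first observe that any two of the neighborhoods used by Krum intersect, so
that its output can be compared with one correct vector fixed in advance. This
gives a single inequality from which both conditions of resilience follow. We
then prove convergence with one Lyapunov function and a telescoping sum, without
confining the iterates and without any martingale convergence theorem.
\end{abstract}

\section{Introduction}

Large models are trained on many machines. In the usual arrangement, workers
estimate the gradient of a cost function and a server combines their estimates
into one step of SGD. Some workers may be \emph{Byzantine}~\cite{lamport}, that
is, they may send anything. If the server takes an average, one such worker
controls the result.

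Blanchard, El Mhamdi, Guerraoui and Stainer~\cite{krum} proposed instead to
select the estimate with the least total squared distance to its $n-f-2$ nearest
neighbors. They called this rule \emph{Krum}. Their main result has two parts.
The first~\cite[Proposition~1]{krum} is \emph{resilience}: the selected vector
points on average along the gradient, and its moments are controlled. The
second~\cite[Proposition~2]{krum} is the almost sure \emph{convergence} of the
gradient to zero, for a cost that need not be convex.

The original proof of resilience treats correct and Byzantine winners
separately, and compares the winner with the mean of its correct neighbors.
Later variance-based analyses are shorter. The simplest we know, due to Allouah
et al.~\cite{allouah} and refined by Bareilles et al.~\cite{bareilles}, compares
the winner with the empirical mean of all correct vectors, through their
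empirical variance. The original proof of convergence follows
Bottou~\cite{bottou} and applies the quasi-martingale convergence theorem three
times. We ask how much of this is needed.

\paragraph{Contributions.}
We prove resilience without forming any empirical mean or variance. A
neighborhood in Krum leaves out only $f+1$ workers, so two neighborhoods share
at least $n-2f-2$ workers. Hence the winner is close to \emph{every} vector of
small score. We apply this to one correct vector, which is already an unbiased
estimate of the gradient. Compared with~\cite{allouah,bareilles}, this removes
the averaging of scores over the correct workers and the identity relating
pairwise distances to the variance. Only one score remains to be estimated.

For convergence, we cut the cost off outside a ball and add the squared distance
to a smaller ball. The resulting function has a Lipschitz gradient, and the
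expected Krum step is a descent direction for it. The textbook descent
inequality then does the work of the martingale arguments. Both proofs are
self-contained.

\paragraph{Paper Organization.}
Sections~\ref{sec:model} and~\ref{sec:resilience} set up the model and the
notion of resilience. Section~\ref{sec:krum} proves resilience, and
Section~\ref{sec:convergence} proves convergence. Section~\ref{sec:mkrum}, which
the main result does not need, treats the iterated rule.
Section~\ref{sec:conclusion} compares our proofs with earlier work.

\section{Model}
\label{sec:model}

We use the model of~\cite{krum}. A reliable server minimizes a cost
$Q:\R^d\to\R$ with the help of $n$ workers, starting from a fixed $x_0$. In
round $t$ it sends out $x_t$ and receives vectors $W^t_1,\dots,W^t_n$. Of these,
$n-f$ are \emph{correct}: given the past, they are independent copies of an
estimator $G(x_t,\xi)$ with mean $\nabla Q(x_t)$. The other $f$ are arbitrary
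random vectors, which may depend on the past and on the correct ones. The server
applies a \emph{choice function} $F$ and sets
\[
  x_{t+1}=x_t-\gamma_t\,F(W^t_1,\dots,W^t_n),
\]
where the learning rates $\gamma_t\ge0$ are deterministic. Norms are Euclidean.
Throughout, we assume $2f+2<n$ and write
\[
  k=n-f-2,\qquad p=n-2f-2\ge1 .
\]

\section{Byzantine Resilience}
\label{sec:resilience}

Resilience concerns a single round. Call a list of $n$ random vectors a
\emph{corrupted sample of $G$} if its entries in some fixed $n-f$ positions are
independent copies of $G$. We denote these correct entries by
$V_1,\dots,V_{n-f}$. Nothing is assumed about the other entries.

\begin{definition}[$(\alpha,f)$-Byzantine Resilience~\cite{krum}]
Let $0\le\alpha<\pi/2$, and let $G$ have mean $g$. A choice function is
$(\alpha,f)$-Byzantine resilient for $G$ if its output $F$ on every corrupted
sample of $G$ has two properties:
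\emph{(i)} $\ip{\E F}{g}\ge(1-\sin\alpha)\norm{g}^2>0$;
\emph{(ii)} for $r=2,3,4$, the moment $\E\norm{F}^r$ is at most a linear
combination of products $\E\norm{G}^{r_1}\cdots\E\norm{G}^{r_{n-1}}$ with
$r_1+\dots+r_{n-1}=r$.
\end{definition}

By the Cauchy--Schwarz inequality, \emph{(i)} holds if $g\ne0$ and
$\norm{\E F-g}\le\norm{g}\sin\alpha$. For \emph{(ii)}, it suffices to bound
$\E\norm{F}^r$ by a constant multiple of $\E\norm{G}^r$.

\section{The Krum Function}
\label{sec:krum}

Given $W_1,\dots,W_n\in\R^d$, let the \emph{neighborhood} $N(i)$ consist of $i$
and the indices of the $k$ other vectors nearest to $W_i$. The \emph{score} of
$i$ is
\[
  s(i)=\sum_{j\in N(i)}\norm{W_i-W_j}^2 .
\]
Krum returns $\Kr=W_{i_*}$, where $i_*$ has the least score. The term $j=i$ is
zero, so this is exactly the rule of~\cite{krum}. The way ties are broken plays
no role below.

The next lemma holds for all inputs and does not distinguish correct workers
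from Byzantine ones.

\begin{lemma}
\label{lem:quorum}
For every index $i$, we have $p\,\norm{\Kr-W_i}^2\le4\,s(i)$.
\end{lemma}

\begin{proof}
Each of $N(i_*)$ and $N(i)$ omits $f+1$ indices, so they share at least $p$
indices. Summing
$\norm{W_{i_*}-W_i}^2\le2\norm{W_{i_*}-W_j}^2+2\norm{W_i-W_j}^2$
over the shared indices $j$ gives
$p\,\norm{\Kr-W_i}^2\le2s(i_*)+2s(i)\le4s(i)$.
\end{proof}

The result of~\cite{krum} is stated in terms of the constant
\[
  \eta=\eta(n,f)=\sqrt{2\left(n-f+\frac{f(n-f-2)+f^2(n-f-1)}{n-2f-2}\right)} .
\]
Since $f^2(n-f-1)\ge2f$, the numerator of the fraction is at least $f(n-f)$.
As $p+f=k$, we get
\begin{equation}
\label{eq:eta}
  \eta^2\ge 2(n-f)\,k/p .
\end{equation}

\begin{proposition}
\label{prop:resilience}
Let $\E G=g$ and $\E\norm{G-g}^2=d\sigma^2$. If $2f+2<n$ and
$\eta\sqrt d\,\sigma<\norm g$, then Krum is $(\alpha,f)$-Byzantine resilient,
with $\sin\alpha=\eta\sqrt d\,\sigma/\norm g$.
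\end{proposition}

\begin{proof}
The score of $V_1$ is at most the sum of its squared distances to any $k$ other
entries. Therefore Lemma~\ref{lem:quorum} gives
\begin{equation}
\label{eq:key}
  \norm{\Kr-V_1}^2\le\frac4p\sum_{j=2}^{k+1}\norm{V_1-V_j}^2 .
\end{equation}
Each summand has mean $2d\sigma^2$, so the right side has mean
$8(k/p)\,d\sigma^2$. If $n-f\ge4$, then~\eqref{eq:eta} yields
\begin{equation}
\label{eq:ms}
  \E\norm{\Kr-V_1}^2\le\eta^2d\sigma^2 .
\end{equation}
The only other case is $(n,f)=(3,0)$. There $\eta^2=6$ and
$\norm{\Kr-V_1}^2\le\norm{V_2-V_1}^2+\norm{V_3-V_1}^2$, so~\eqref{eq:ms} holds
as well. Condition \emph{(i)} follows, because
\[
  \norm{\E\Kr-g}=\norm{\E(\Kr-V_1)}\le\eta\sqrt d\,\sigma=\norm g\sin\alpha .
\]
Inequality~\eqref{eq:key} also gives $\norm{\Kr}\le c\max_j\norm{V_j}$ with
$c=1+4\sqrt{k/p}$. Hence $\E\norm{\Kr}^r\le c^r(n-f)\,\E\norm G^r$, which is
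condition \emph{(ii)}.
\end{proof}

The proof shows that $\eta$ may be replaced by $\sqrt{8k/p}$, which is at most
$4$ when $n\ge3f+2$.

\section{Convergence Analysis}
\label{sec:convergence}

We now run SGD with Krum. Write $\Kr_t$ for the vector chosen in round $t$, so
that $x_{t+1}=x_t-\gamma_t\Kr_t$, and define $\sigma(x)\ge0$ by
$d\sigma^2(x)=\E\norm{G(x,\xi)-\nabla Q(x)}^2$. The hypotheses below are those
of~\cite[Proposition~2]{krum}.

\begin{proposition}
\label{prop:convergence}
Suppose that
\begin{itemize}
\item[(i)] $Q$ is non-negative and of class $C^3$;
\item[(ii)] $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;
\item[(iii)] $\E G(x,\xi)=\nabla Q(x)$, and
  $\E\norm{G(x,\xi)}^r\le A_r+B_r\norm x^r$ for $r=2,3,4$, with constants
  $A_r,B_r$;
\item[(iv)] for some $0\le\alpha<\pi/2$ and all $x$, we have
  $\eta\sqrt d\,\sigma(x)\le\norm{\nabla Q(x)}\sin\alpha$;
\item[(v)] there are $D,\epsilon>0$ and $0\le\beta<\pi/2-\alpha$ such that,
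  whenever $\norm x^2\ge D$,
  \[
    \norm{\nabla Q(x)}\ge\epsilon\qquad\text{and}\qquad
    \ip{x}{\nabla Q(x)}\ge\norm x\,\norm{\nabla Q(x)}\cos\beta .
  \]
\end{itemize}
Then $\nabla Q(x_t)\to0$ almost surely.
\end{proposition}

The difficulty is that $\nabla Q$ need not be globally Lipschitz, so the usual
descent inequality is not available for $Q$. We apply it to another function
$\Psi$.

\begin{proof}
Put $g_t=\nabla Q(x_t)$, and let $\E_t$ denote expectation given the rounds
before $t$. Let $V_1$ be the first correct vector of round $t$. The proof
of~\eqref{eq:ms} used no assumption on the size of $g$, so \emph{(iv)} gives
$\E_t\norm{\Kr_t-V_1}^2\le\norm{g_t}^2\sin^2\alpha$. Also
$\E_t\norm{V_1}^2=\norm{g_t}^2+d\sigma^2(x_t)\le2\norm{g_t}^2$, since
$\eta\ge1$. Thus
\begin{equation}
\label{eq:step}
  \norm{\E_t\Kr_t-g_t}\le\norm{g_t}\sin\alpha,\qquad
  \E_t\norm{\Kr_t}^2\le6\norm{g_t}^2 .
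\end{equation}
By \emph{(iii)} and Jensen's inequality,
$\norm{\nabla Q(x)}^2\le A_2+B_2\norm x^2$, so $\nabla Q$ grows at most
linearly.

\paragraph{\it (Lyapunov function).}
Let $R=\sqrt D$. Take a smooth, compactly supported $\chi\ge0$ that equals $1$
for $\norm x\le R+1$. For a constant $\lambda>0$ chosen below, set
\[
  \Psi(x)=\chi(x)Q(x)+\frac\lambda2\,(\norm x-R)_+^2\ \ge0 ,
\]
where $a_+=\max(a,0)$. The first term is $C^2$ with compact support, so its
gradient is Lipschitz and bounded in norm by some $M$. The gradient of the
second term is $\lambda(x-P(x))$, where $P$ is the projection onto the ball of
radius $R$. Hence $\nabla\Psi$ is Lipschitz, with some constant $L$. Writing
$g=\nabla Q(x)$, we claim that for all $x$ and $v$,
\begin{equation}
\label{eq:cone}
  \norm{v-g}\le\norm g\sin\alpha
  \quad\Longrightarrow\quad
  \ip{\nabla\Psi(x)}{v}\ge(1-\sin\alpha)\norm g^2 .
\end{equation}
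Indeed, by \emph{(v)} the number $\delta=\cos\beta-\sin\alpha$ is positive, and
$\ip xv\ge\delta\norm x\norm g$ when $\norm x\ge R$. So, for all $x$,
\[
  \ip{\nabla\Psi(x)}{v}\ge
  \ip{\nabla(\chi Q)(x)}{v}+\lambda\delta\,(\norm x-R)_+\norm g .
\]
If $\norm x<R+1$, the first term is $\ip gv\ge(1-\sin\alpha)\norm g^2$. If
$\norm x\ge R+1$, it is at least $-2M\norm g$. Since $\nabla Q$ grows at most
linearly, we can fix $\lambda$ so that
$\lambda\delta(\norm x-R)\ge2M+\norm g$ throughout this second region. This
proves~\eqref{eq:cone}.

\paragraph{\it (Descent).}
By~\eqref{eq:step}, linear growth and induction on $t$, the vectors $x_t$, $g_t$
and $\Kr_t$ are square integrable. We may therefore take expectations in the
descent inequality
\[
  \Psi(x_{t+1})\le\Psi(x_t)-\gamma_t\ip{\nabla\Psi(x_t)}{\Kr_t}
  +\tfrac L2\gamma_t^2\norm{\Kr_t}^2 .
\]
Using~\eqref{eq:step}, and~\eqref{eq:cone} with $v=\E_t\Kr_t$, we obtain
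\[
  \E\Psi(x_{t+1})\le\E\Psi(x_t)
  -\gamma_t\,(1-\sin\alpha-3L\gamma_t)\,\E\norm{g_t}^2 .
\]
Since $\gamma_t\to0$, the factor in parentheses is eventually at least
$(1-\sin\alpha)/2$. As $\Psi\ge0$, telescoping gives
$\sum_t\gamma_t\E\norm{g_t}^2<\infty$. Put
$a_t=\gamma_t(\norm{g_t}^2+\norm{\Kr_t}^2)$. By~\eqref{eq:step}, the sum
$\sum_ta_t$ has finite mean, so it is almost surely finite.

\paragraph{\it (Convergence).}
Fix an outcome with $\sum_ta_t<\infty$. The function
$\rho(x)=\min(\norm{\nabla Q(x)},\epsilon)$ is locally Lipschitz, and constant
for $\norm x\ge R$. It is therefore globally Lipschitz, with some constant $L'$.
Let $\rho_t=\rho(x_t)\le\norm{g_t}$. Squaring
$\rho_{t+1}\le\rho_t+L'\gamma_t\norm{\Kr_t}$ gives
$\rho_{t+1}^2\le\rho_t^2+Ca_t$, where $C=L'+(L')^2\sup_t\gamma_t$. Hence, for
every $t$,
\[
  \limsup_{u\to\infty}\rho_u^2\le\rho_t^2+C\sum_{u\ge t}a_u .
\]
Since $\sum_t\gamma_t\rho_t^2<\infty$ and $\sum_t\gamma_t=\infty$, the right
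side tends to $0$ along a subsequence. So $\rho_t\to0$, and thus $g_t\to0$.
\end{proof}

The proof uses less than is assumed. It needs only two continuous derivatives in
\emph{(i)}, only $\gamma_t\to0$ in place of square summability in \emph{(ii)},
and only $r=2$ in \emph{(iii)}.

\section{\texorpdfstring{$m$}{m}-Krum}
\label{sec:mkrum}

The function $\Kr_m$ of~\cite{krum} applies Krum $m$ times with the same $f$,
deleting the winner from the list each time, and returns the mean of the
winners. The surviving correct vectors need not be independent or unbiased, so
Proposition~\ref{prop:resilience} does not apply to the shortened lists.
Lemma~\ref{lem:quorum} does apply. It yields~\cite[Proposition~3]{krum}, whose
proof is sketched there for sufficiently large $n$.

\begin{proposition}
\label{prop:mkrum}
Under the hypotheses of Proposition~\ref{prop:resilience}, suppose that
$2f+2<n-m$ and $n\ge101$. Then $\Kr_m$ is $(\alpha,f)$-Byzantine resilient, with
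the same $\alpha$.
\end{proposition}

\begin{proof}
Fix $z\in\R^d$ and put $Z=\sum_{j=1}^{n-f}\norm{V_j-z}^2$. After $\ell<m$
deletions, at least $n-f-\ell\ge p-\ell$ correct vectors remain. Let $V$ be the
one nearest to $z$, so that $\norm{V-z}^2\le Z/(p-\ell)$. Every remaining
correct $V_j$ satisfies $\norm{V-V_j}\le2\norm{V_j-z}$, so the current score of
$V$ is at most $4Z$. By Lemma~\ref{lem:quorum} for $n-\ell$ vectors, the next
winner lies within $5\sqrt{Z/(p-\ell)}$ of $z$.

The mean of $(p-\ell)^{-1/2}$ over $0\le\ell<m$ is at most its mean over
$0\le\ell<p$, which is at most $2/\sqrt p$. Therefore
$\norm{\Kr_m-z}^2\le100Z/p$. Take $z=g$. Since $k\ge(n-1)/2\ge50$,
inequality~\eqref{eq:eta} gives
\[
  \E\norm{\Kr_m-g}^2\le100(n-f)\,d\sigma^2/p\le\eta^2d\sigma^2 ,
\]
and condition \emph{(i)} follows. Taking $z=0$ gives
$\norm{\Kr_m}\le10\sqrt{(n-f)/p}\,\max_j\norm{V_j}$, and condition \emph{(ii)}
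follows as before.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Fixing the reference vector in advance also avoids a gap in the original
argument. In the arXiv version of~\cite{krum}, the proof of resilience starts by
bounding $\norm{\E\Kr-g}$ by $\norm{\E(\Kr-\bar V)}$, where $\bar V$ is the mean
of the winner's correct neighbors. These neighbors depend on the data, and
$\bar V$ can be biased. For example, take $n=3$, $f=0$, $d=1$ and a Bernoulli
variable $G$ of mean $0.9$, which satisfies the hypotheses. Krum returns the
majority value, so $\Kr=\bar V$ always, while $\E\Kr=0.972\ne g$.
Proposition~\ref{prop:resilience} shows that the statement itself is correct.

The analyses closest to ours are those of Allouah et al.~\cite{allouah} and
Bareilles et al.~\cite{bareilles}; see also Karimireddy et
al.~\cite{karimireddy} for an earlier mean-square bound. For a variant of Krum
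with one more neighbor, \cite{allouah} and~\cite{bareilles} bound the squared
distance to the empirical mean of the correct vectors by
$c\,(n-f)/(n-2f)$ times their empirical variance, with $c=6$ and
$c=(1+\sqrt2)^2$ respectively. The improvement on the order of $\eta$ is
therefore not ours. Neither is the step of summing a squared triangle inequality
over an intersection. They intersect the winner's neighborhood with the set of
correct workers, which leaves both a score and a variance to control.
In~\cite{bareilles} this takes three lemmas: a mean--variance identity, a bound
on the average score, and a bound on the distance to the empirical mean. We
intersect two neighborhoods, which leaves only scores, and one lemma suffices.
Their form of the bound has the advantage of being suited to heterogeneous data.

There are also short bounds in terms of the diameter of the correct
vectors~\cite{farhadkhani,sharma}. They do not directly give
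Proposition~\ref{prop:resilience}, which assumes only a variance. For instance,
with $f=0$ and $n$ large, inserting $\E\max_j\norm{V_j-g}^2\le nd\sigma^2$ in
the bound of~\cite{sharma} gives about $9n$ in place of $\eta^2=2n$.

Intersecting quorums are a classical tool of distributed
computing~\cite{gifford}. In robust estimation, the fact that two balls each
holding a majority of the points must meet goes back to Nemirovski and
Yudin~\cite{nemirovski}; see Hsu and Sabato~\cite{hsu}. Lemma~\ref{lem:quorum}
is a sum-of-squares form of that idea.

The tools of Section~\ref{sec:convergence} are classical too. Descent along
directions that make, on average, an acute angle with the gradient of a Lyapunov
function is the pseudogradient method of Polyak and Tsypkin~\cite{polyak}.
Passing from a subsequence of gradients to the whole sequence by Lipschitz
continuity is standard; see Bertsekas and Tsitsiklis~\cite{bertsekas}. The
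convergence theorems of~\cite{bertsekas,farhadkhani,allouah} assume a globally
Lipschitz gradient, so they do not cover Proposition~\ref{prop:convergence}. Our
penalty is a quadratic counterpart of the quartic confinement function
of~\cite{bottou,krum}. The simplification comes from adding it to the truncated
cost, so that~\eqref{eq:cone} holds everywhere and confinement needs no separate
proof.

We have not determined the best constant that can replace $8$ in the bound
$\norm{\E\Kr-g}^2\le8(k/p)\,d\sigma^2$, nor whether the restriction $n\ge101$ in
Proposition~\ref{prop:mkrum} can be dropped.

\end{document}
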